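# ON BRØNDSTED'S FORMULA FOR THE SUBDIFFERENTIAL OF A SUPREMUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Throughout, $X$ and $Y$ are real vector spaces paired by a non-degenerate bilinear form $\langle\cdot,\cdot\rangle$. Each carries a locally convex topology compatible with the pairing, and $o$ denotes the origin of either space. Consider a function $f\colon X\to\,]-\infty,+\infty]$ which is finite at $x_0$. For $\varepsilon\ge0$, its *$\varepsilon$-subgradients* at $x_0$ are the elements of the closed convex set

$$\partial_\varepsilon f(x_0)=\{y\in Y\mid f(x)\ge f(x_0)+\langle x-x_0,y\rangle-\varepsilon\ \text{ for all }x\in X\}.$$

The case $\varepsilon=0$ gives the *subdifferential* $\partial f(x_0)$, which equals $\bigcap_{\varepsilon>0}\partial_\varepsilon f(x_0)$.

A. Brøndsted [1] proved that two lower semi-continuous convex functions $f_1,f_2\colon X\to\,]-\infty,+\infty]$ with the same finite value at $x_0$ satisfy

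$$\partial(\sup(f_1,f_2))(x_0)=\bigcap_{\varepsilon>0}\operatorname{clconv}\bigl(\partial_\varepsilon f_1(x_0)\cup\partial_\varepsilon f_2(x_0)\bigr),\tag{1}$$

where clconv stands for closed convex hull. The inclusion $\supseteq$ is immediate. Indeed, the closed convex set $\partial_\varepsilon(\sup(f_1,f_2))(x_0)$ contains both sets $\partial_\varepsilon f_i(x_0)$, hence their closed convex hull, and it remains to intersect over $\varepsilon>0$.

For the other inclusion, Brøndsted passes to the support functions of the sets $\partial_\varepsilon f_i(x_0)$. He applies to them a lemma of M. Valadier, proved by conjugating directional derivatives, and returns to the $f_i$ by separating an epigraph from a sequence of segments. Later work obtains (1) from formulas for arbitrary families; see A. Hantoute, M. A. López and C. Zălinescu [4] and, for a recent extension, S. Caro and A. Hantoute [2, Corollary 13]. One can also deduce (1) quickly, by a separation in $Y$, from the classical identity

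$$\sup\{\langle u,y\rangle\mid y\in\partial_\varepsilon f(x_0)\}=\inf_{t>0}\frac{f(x_0+tu)-f(x_0)+\varepsilon}{t},\tag{2}$$

valid for lower semi-continuous convex $f$ and $\varepsilon>0$ [6, Theorem 2.4.11]. The difficulty is then contained in the proof of (2).

The purpose of this note is to prove (1) directly. We keep the separation in $Y$, but in place of (2) we take one weighted mean of two affine functions. Averaging with a strictly feasible point is a familiar device in convex programming, used for instance in S. M. Robinson's error bound [5]. Here it is applied to affine minorants.

Only two facts are assumed, both basic forms of the Hahn–Banach theorem; see [3, Chapter I, §§1 and 3].

**(A)** If a closed convex set $C\subseteq Y$ does not contain $o$, then there are $u\in X$ and $\delta>0$ such that $\langle u,y\rangle\le-\delta$ for all $y\in C$.

**(B)** A lower semi-continuous convex function $f\colon X\to\,]-\infty,+\infty]$ is the pointwise supremum of its *affine minorants*, that is, of the functions $\langle\cdot,y\rangle-c\le f$ with $y\in Y$ and $c\in\mathbb R$.

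In particular, if such an $f$ is finite at $x_0$ and $\varepsilon>0$, then $\partial_\varepsilon f(x_0)\ne\emptyset$: take the slope $y$ of an affine minorant whose value at $x_0$ exceeds $f(x_0)-\varepsilon$.

## 2. Main result.

The right side of (1) involves only affine minorants which are nearly exact at $x_0$, whereas (B) involves all of them. The following observation connects the two.

**LEMMA.** *Let $f\colon X\to\,]-\infty,+\infty]$ satisfy $f(o)=0$, let $\varepsilon>0$, and let $z\in\partial_\varepsilon f(o)$. If $\langle\cdot,y\rangle-c$ is an affine minorant of $f$, then $c\ge0$ and*

$$\frac{\varepsilon y+cz}{\varepsilon+c}\in\partial_{2\varepsilon}f(o).$$

**PROOF.** Evaluation at $o$ gives $c\ge0$. The mean of the minorants $\langle\cdot,y\rangle-c$ and $\langle\cdot,z\rangle-\varepsilon$, with weights $\varepsilon/(\varepsilon+c)$ and $c/(\varepsilon+c)$, is again a minorant. It has the displayed slope, and its value at $o$ is $-2\varepsilon c/(\varepsilon+c)\ge-2\varepsilon$. ∎

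**THEOREM** (A. Brøndsted). *Suppose that $f_1,f_2\colon X\to\,]-\infty,+\infty]$ are convex and lower semi-continuous, and that $f_1(x_0)=f_2(x_0)<+\infty$. Then* (1) *holds.*

**PROOF.** The inclusion $\supseteq$ was proved in section 1. Let $y_0$ lie outside the right side of (1); we show that it lies outside the left side. Replacing $f_i(x)$ by $f_i(x_0+x)-f_i(x_0)-\langle x,y_0\rangle$, and $x_0$ by $o$, translates both sides by $-y_0$. We may therefore assume that $x_0=o$, $y_0=o$ and $f_1(o)=f_2(o)=0$.

For some $\varepsilon>0$, the set

$$C=\operatorname{clconv}\bigl(\partial_{2\varepsilon}f_1(o)\cup\partial_{2\varepsilon}f_2(o)\bigr)$$

does not contain $o$. Take $u$ and $\delta$ as in (A), and choose $z_i\in\partial_\varepsilon f_i(o)$. After multiplying $u$ and $\delta$ by the same small positive number, we also have $\langle u,z_i\rangle\ge-\varepsilon$ for $i=1,2$.

Let $\langle\cdot,y\rangle-c$ be any affine minorant of $f_i$. By the lemma, $c\ge0$ and $\varepsilon y+cz_i\in(\varepsilon+c)C$, so

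$$\varepsilon\bigl(\langle u,y\rangle-c\bigr)\le\langle u,\varepsilon y+cz_i\rangle\le-(\varepsilon+c)\delta\le-\varepsilon\delta.\tag{3}$$

By (B), it follows that $f_i(u)\le-\delta$ for $i=1,2$. Thus $\sup(f_1,f_2)$ is smaller at $u$ than at $o$, and so $o\notin\partial(\sup(f_1,f_2))(o)$. ∎

The proof uses no conjugate functions, support functions or directional derivatives, and no distinction of cases. Nor does it ask for a tool absent from [1]: (A) and (B) underlie the rules for support functions and conjugates employed there.

## 3. Remarks.

Let $(f_i)_{i\in I}$ be a non-empty family of lower semi-continuous convex functions $X\to\,]-\infty,+\infty]$ with a common finite value at $x_0$, and put $f=\sup_i f_i$. The number of functions entered the proof only when $u$ was shortened to make $\langle u,z_i\rangle\ge-\varepsilon$ for all $i$. Hence the same proof gives

$$\partial f(x_0)=\bigcap_{\varepsilon>0}\operatorname{clconv}\bigcup_{i\in I}\partial_\varepsilon f_i(x_0)\tag{4}$$

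whenever, for each $\varepsilon>0$, some $\sigma(Y,X)$-bounded set meets all the sets $\partial_\varepsilon f_i(x_0)$. This covers every finite family.

For infinite families, Brøndsted [1, section 3] considers the condition

$$f'(x_0;\cdot)=\sup_{i\in I}f_i'(x_0;\cdot),\tag{5}$$

where $f'(x_0;u)=\inf_{t>0}(f(x_0+tu)-f(x_0))/t$, and observes that his argument does not go through under this condition alone. The present argument does, so (5) also implies (4). Normalize and choose $u$, $\delta$ and the $z_i$ as before, but let the shortening factor $t_i>0$ depend on $i$. Then (3), applied to $t_iu$ and $t_i\delta$, gives $f_i(t_iu)\le-t_i\delta$. Hence $f_i'(o;u)\le-\delta$ for all $i$, and (5) yields $f'(o;u)\le-\delta$. Therefore $o\notin\partial f(o)$.

Some additional condition is needed for infinite families. On $X=Y=\mathbb R$, for $n=1,2,\dots$, let $f_n(x)=-nx$ if $x\le1/n$ and $f_n(x)=+\infty$ otherwise. The supremum $f$ is finite only at $0$, so $\partial f(0)=\mathbb R$. But $\partial_{1/2}f_n(0)=[-n,-n/2]$, so the right side of (4) is contained in $]-\infty,-1/2]$.
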